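# Matching Bounds for Exact Completion by Graph Regularized Core Tensor Trace-Norm Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Core tensor trace-norm minimization (CTNM) completes an $N$th-order $I\times\cdots\times I$ tensor with a Tucker model whose rank $R$ overestimates the true rank $r$. Its graph regularized version (RCTNM) was proposed without a recovery guarantee. We study the global minimizers of noiseless RCTNM for fixed $N\ge3$ and $r$. Call a tensor $K$-smooth if its factors incur a smaller graph penalty than any choice of factors in which one spans a nonzero vector with at most $I/K$ nonzero entries. Suppose also that every nonzero combination of parallel slices has a constant fraction of nonzero entries. For a large enough penalty weight, $O((RK)^N+(R+\log K)K^{N-1}I+I\log I)$ random entries then give exact recovery. A rank-one example shows that this order is optimal for such weights while the first two terms total at most $I^2/(RK\log I)$. No other weight does better if they also total at most $I^{2-1/(N-1)}$. For bounded $R$ and $K$, RCTNM attains the identifiability threshold, including its constant. For bounded $R$, a fixed graph unrelated to the data does the same for every incoherent tensor. Without a graph, one spare rank already forces order $I^{2-1/(N-1)}$ entries for the all-ones tensor.**

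***Index Terms*—Exact recovery, graph Laplacian, lower bound, rank overestimation, tensor completion, Tucker decomposition.**

## I. Introduction

The rank of a partially observed tensor is seldom known. Minimizing the trace norms of the unfoldings [2] avoids choosing it, but Mu *et al.* [3] showed that this can require order $rI^{N-1}$ Gaussian measurements. Liu *et al.* [1] instead fixed an overestimate $R$ and penalized the trace norm of an $R\times\cdots\times R$ core. They stated an error bound for $O((R^N+NRI)\log\sqrt{I^N})$ entries, and an exact recovery count adapted from the Gaussian theory of [3]. Following Narita *et al.* [7], they also added Laplacian penalties to their orthonormal factors, and evaluated this extension experimentally.

Several guarantees for sampled entries have appeared since. Yuan and Zhang [4] obtained exact recovery from about $I^{3/2}$ entries by building incoherence into the norm. Ghadermarzy *et al.* [5] obtained approximate recovery from linearly many entries. Closest to our upper bound, Hamaguchi and Tanigawa [6] proved that $(1+o(1))I\log I$ entries determine a generic tensor of known, constant CP rank. Yu and Xi [8] and Li and Ng [9] gave efficient methods with nearly linear sample size, using side information correlated with the factors. None of these results covers the graph regularized model of [1].

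In this paper, we determine how far the sample bound of [1] can be improved for that model. We show that a wrong low-rank completion must use a sparse factor direction. Since the factors in [1] are orthonormal, the Laplacian charges for such a direction however small its amplitude. The resulting sample size is governed by

$$M(R,K)=(RK)^N+(R+\log K)K^{N-1}I. \tag{1}$$

Our contributions, all for global minimizers and noiseless data, are the following.

1) For $K$-smooth tensors with slice density bounded below, and a large penalty weight, $O(M(R,K)+I\log I)$ entries give exact recovery. For bounded $K$, this removes the logarithm from $R^N+NRI$, up to an additive $I\log I$.
2) For bounded $R$, a graph chosen without regard to the data attains the identifiability threshold of every incoherent tensor.
3) The first bound is optimal up to a constant in the ranges given in the abstract.

Sections II and III set up the model. Section IV proves the recovery guarantees and Section V the lower bounds. Two probabilistic lemmas are proved in the appendices.

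## II. Notation and Background

We use the notation of [1]: $\mathcal X_{(n)}$ is the mode-$n$ unfolding, $[\![\mathcal G;U_1,\ldots,U_N]\!]$ is the multilinear product, $\circ$ is the outer product, and $\|\mathcal X\|_*=\frac1N\sum_n\|\mathcal X_{(n)}\|_*$. A *frame* is an element of the Stiefel manifold $\mathrm{St}(I,R)$. For frames $U_n$, we have $\|[\![\mathcal G;U_1,\ldots,U_N]\!]\|_*=\|\mathcal G\|_*$ [1, Th. 1].

The $n$th *fiber space* of $\mathcal X$ is the column space of $\mathcal X_{(n)}$. A tensor has *n-rank at most* $R$ if all its fiber spaces have dimension at most $R$. A *slice* is obtained by fixing one index. A vector is *$s$-sparse* if it is nonzero and has at most $s$ nonzero entries. We write $\mathrm{Id}$ for the identity, $\mathbf 1$ for the all-ones vector, and $\mathbf e_i$ for the standard basis vectors.

The true tensor $\mathcal D=[\![\mathcal C;V_1,\ldots,V_N]\!]$ has n-rank $(r,\ldots,r)$, with $V_n\in\mathrm{St}(I,r)$ and $r\le R\le I$. Its *slice density* $\nu$ is the smallest fraction of nonzero entries of a nonzero vector in the row space of any $\mathcal D_{(n)}$.

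We repeatedly use the following fact, which follows by induction on $j$.

*Fact 1:* If every nonzero fiber of a nonzero $j$th-order tensor has at least $s$ nonzero entries, then the tensor has at least $s^j$ nonzero entries.

Each entry belongs to $\Omega$ independently with probability $p$. We put $m=pI^N$ and $k=m/I$, the expected numbers of samples in total and per slice. A *completion* is a tensor that agrees with $\mathcal D$ on $\Omega$. "With high probability" (w.h.p.) refers to $I\to\infty$ with $N\ge3$, $r$, and the constants $\epsilon,\nu_0,\mu$ below held fixed, uniformly in all other parameters.

## III. Graph Regularized CTNM

### A. Noiseless Model

Given Laplacians $L_n$ of graphs with nonnegative weights, and $\eta\ge0$, the noiseless RCTNM model is

$$\begin{aligned}\min_{\mathcal G,\{U_n\in\mathrm{St}(I,R)\}}\ &\|\mathcal G\|_*+\eta\sum_{n=1}^N\mathrm{Tr}(U_n^TL_nU_n)\\ \text{s.t., }\ &\mathcal P_\Omega([\![\mathcal G;U_1,\ldots,U_N]\!])=\mathcal P_\Omega(\mathcal D).\end{aligned}\tag{2}$$

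This is the equality constrained form of [1, (8)], and $\eta=0$ gives the CTNM model [1, (6)]. Minimizers exist by compactness. We say that (2) *recovers* $\mathcal D$ if every minimizer represents $\mathcal D$, and *fails* if none does.

### B. Smoothness Scale

Let $\lambda_1(L_n)\le\lambda_2(L_n)\le\cdots$ be the eigenvalues of $L_n$. The *excess* of a frame is

$$E_n(U)=\mathrm{Tr}(U^TL_nU)-\sum_{j\le R}\lambda_j(L_n)\ge0,$$

and it depends only on the span of $U$. Define

$$\begin{aligned}E(\mathcal D)&=\sum_n\min\{E_n(U):\mathrm{span}\,U\supseteq\mathrm{span}\,V_n\},\\ \gamma(s)&=\min_n\min\{E_n(U):\mathrm{span}\,U\text{ contains an $s$-sparse vector}\}.\end{aligned}$$

After subtracting a constant, the objective of (2) at a representation of $\mathcal X$ is $\|\mathcal X\|_*+\eta\sum_nE_n(U_n)$. We use this form from now on. Its least value over the representations of $\mathcal D$ is

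$$f^*=\|\mathcal D\|_*+\eta E(\mathcal D). \tag{3}$$

*Definition 1:* For $1\le K\le I$, the tensor $\mathcal D$ is *$K$-smooth* if its *margin* $\Delta=\gamma(I/K)-E(\mathcal D)$ is positive.

This can be checked with the Faber–Krahn profile $\Lambda_n(s)$, the minimum of $z^TL_nz$ over unit $s$-sparse vectors $z$ (compare [10]).

*Lemma 1:* We have $\gamma(s)\ge\min_n(\Lambda_n(s)-\lambda_R(L_n))$ and $E(\mathcal D)\le\sum_n\mathrm{Tr}(V_n^TL_nV_n)$.

*Proof:* For the first bound, take the sparse vector as the first column. By Ky Fan's principle, the other columns contribute at least $\sum_{j<R}\lambda_j$. For the second, extend $V_n$ by $R-r$ orthonormal vectors that are orthogonal to $V_n$ and lie in the span of the lowest $R$ eigenvectors. They contribute at most $\sum_{j\le R}\lambda_j$. ∎

*Example 1:* Let each graph be a path, so that $\lambda_R\le\pi^2R^2/I^2$. For $s<I$, the largest entry of an $s$-sparse vector $z$ is within $s$ edges of a zero. Hence $\|z\|^2\le s\|z\|_\infty^2\le s^2z^TL_nz$. If $\sum_n\mathrm{Tr}(V_n^TL_nV_n)\le B^2/I^2$, then $\mathcal D$ is $K$-smooth whenever $K^2>B^2+\pi^2R^2$. For factors sampled from fixed, linearly independent $C^1$ functions, $B$ is bounded.

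## IV. Recovery Guarantees

### A. Partial Observation Theorem for Supports

The partial observation theorem of [1] compares observed and actual losses. Exact recovery calls for a statement about tensors whose observed loss is zero.

*Theorem 1:* There is a constant $C_N$ with the following property. Let $\rho\ge1$ be an integer, $K\ge1$, and $m\ge C_NM(\rho,K)$. With probability at least $1-1/I$, every nonzero tensor of n-rank at most $\rho$ that vanishes on $\Omega$ has an $(I/K)$-sparse fiber.

A covering argument would cost a logarithm, so we count dimensions and degrees in the manner of Heintz and Schnorr [11]. We use Bézout's inequality [12] in the following form. If a polynomial $f$ of degree at most $q$ is not identically zero on an irreducible variety $Z\subseteq\mathbb C^d$, then the components of $Z\cap\{f=0\}$ have smaller dimension and total degree at most $q\deg Z$.

*Lemma 2:* Let $f_\omega$, $\omega\in T$, be finitely many polynomials of degree at most $q$ in $d$ variables, with $q\ge1$. Sample each $\omega$ independently with probability $p$. Call a point *bad* if all sampled polynomials vanish there and at least $h$ of the $f_\omega$ do not. A bad point exists with probability at most $(2q)^de^{-ph/2}$.

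*Proof:* We may assume $p<1$. Generate the sample by a Poisson number of uniform draws from $T$, with mean $-|T|\log(1-p)\ge p|T|$.

Call an irreducible variety *heavy* if at least $h$ of the $f_\omega$ are not identically zero on it. If $\mathbb C^d$ is not heavy, there is nothing to prove. Otherwise, start a list with $\mathbb C^d$. When $\omega$ is drawn, replace each listed $Z$ on which $f_\omega\not\equiv0$ by the heavy components of $Z\cap\{f_\omega=0\}$. Put

$$\Phi=\sum_{Z\text{ listed}}(2q)^{\dim Z}\deg Z.$$

A replacement at least halves the contribution of $Z$, and it occurs with probability at least $h/|T|$. Each draw therefore multiplies $\mathbb E\Phi$ by at most $1-h/(2|T|)$. Averaging over the number of draws gives $\mathbb E\Phi\le(2q)^de^{-ph/2}$.

Every irreducible variety through a bad point is heavy. Such a point thus stays covered by the list, which forces $\Phi\ge1$. Markov's inequality gives the claim. ∎

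*Proof of Theorem 1:* Put $\sigma=I/K$ and let $\mathcal H$ violate the conclusion. Let $t>\sigma$ be its largest number of nonzero slices in any one mode. Then $\mathcal H$ is supported in a box of side $t$. By Fact 1, it has at least $t\sigma^{N-1}$ nonzero entries.

On a fixed box, the entries are polynomials of degree $N+1$ in $\rho^N+N\rho t$ Tucker parameters. There are at most $(eK)^{Nt}$ boxes. By Lemma 2, the failure probability is at most

$$\sum_{\sigma<t\le I}(eK)^{Nt}(2N+2)^{(\rho^N/\sigma+N\rho)t}\,e^{-pt\sigma^{N-1}/2}.$$

The hypothesis says that $p\sigma^{N-1}\ge C_N(\rho^N/\sigma+\rho+\log K)$. For large $C_N$, each term is at most $(eK)^{-2t}\le(eI/t)^{-2t}\le(eI)^{-2}$. ∎

### B. Exact Recovery of Smooth Tensors

*Theorem 2:* Fix $\epsilon,\nu_0\in(0,1]$. There is a constant $C=C(N,r,\nu_0,\epsilon)$ with the following property. Let $\mathcal D$ be $K$-smooth with margin $\Delta$, let $\nu\ge\nu_0$, and let $\eta>\|\mathcal D\|_*/\Delta$. Then (2) recovers $\mathcal D$ w.h.p., provided that

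$$m\ge\max\left\{C\,M(R,K),\ (1+\epsilon)\frac{I\log I}{\nu}\right\}. \tag{4}$$

The difference of two tensors can have sparse fibers even when neither has a sparse vector in its fiber spaces. The next two lemmas deal with this possibility.

*Lemma 3:* Let $s>0$ and let $b\ge0$ be an integer. Assume the conclusion of Theorem 1 for $\rho=R+r$ and sparsity $\sigma=s/(r+b+1)$. Let $\mathcal X$ be a completion whose fiber spaces lie in $R$-dimensional spaces $W_n$. Suppose that every subspace of $W_n$ supported on at most $s$ coordinates has dimension at most $b$. Then $\mathcal X=\mathcal D$ on a box $A_1\times\cdots\times A_N$ with $|A_n|\ge I-s$ for all $n$.

*Proof:* Start with $A_n=\{1,\ldots,I\}$. Let $\mathcal H$ equal $\mathcal X-\mathcal D$ on the current box and zero elsewhere. It vanishes on $\Omega$ and has n-rank at most $R+r$. If $\mathcal H\ne0$, it has a $\sigma$-sparse fiber in some mode $n$. Delete the support of that fiber from $A_n$, and repeat.

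Each deletion lowers the dimension of the restriction of $W_n+\mathrm{span}\,V_n$ to $A_n$. After $r+b+1$ deletions in one mode, this dimension would be less than $R-b$. But at most $s$ coordinates would have been deleted, so the restriction of $W_n$ alone would have dimension at least $R-b$. Hence the process stops, with $\mathcal H=0$, after at most $r+b$ deletions per mode. ∎

*Lemma 4:* There is $\delta=\delta(N,r,\nu_0,\epsilon)>0$ such that the following holds w.h.p. when $\nu\ge\nu_0$ and $m\ge(1+\epsilon)I\log I/\nu$. Let $\mathcal X$ be any completion that equals $\mathcal D$ on a box with $|A_n|\ge(1-\delta)I$ for all $n$. If, for every $n$, restriction to $A_n$ is injective on the $n$th fiber space of $\mathcal X$, then $\mathcal X=\mathcal D$.

Lemma 4 is proved in Appendix A.

*Proof of Theorem 2:* Put $s=\min\{I/K,\delta I\}$. For large $C$, Theorem 1 applies with $\rho=R+r$ and sparsity $s/(r+1)$. Let a minimizer represent $\mathcal X$, and let $W_n=\mathrm{span}\,U_n$. Comparison with (3) gives

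$$\sum_nE_n(U_n)\le E(\mathcal D)+\|\mathcal D\|_*/\eta<\gamma(I/K).$$

Thus no $W_n$ contains an $s$-sparse vector. Lemma 3 with $b=0$ gives a box on which $\mathcal X=\mathcal D$, and restriction to $A_n$ is injective on $W_n$. Lemma 4 gives $\mathcal X=\mathcal D$. ∎

*Remark 1:* The fiber spaces of a $K$-smooth tensor contain no $(I/K)$-sparse vector, so Fact 1 gives $\nu\ge K^{1-N}$. For bounded $K$, Theorem 2 therefore needs no assumption of incoherence, conditioning, or genericity.

*Remark 2:* For bounded $R$ and $K$, the second term of (4) dominates. Its constant is optimal, by the usual coupon collector argument (compare [13]). Let $y$ be a vector of density $\nu$ in the row space of $\mathcal D_{(n)}$. If $m\le(1-\epsilon)I\log I/\nu$, each mode-$n$ slice independently has no sample on the support of $y$ with probability at least $I^{-1+\epsilon-o(1)}$. So w.h.p. some slice $i$ has none. Then $\mathcal D_{(n)}+t\mathbf e_iy^T$ is the unfolding of a completion of n-rank at most $r$ for every $t$. Even knowing $r$ does not identify $\mathcal D$.

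### C. A Graph Unrelated to the Data

Partition the indices arbitrarily into $R$ groups, each of size at least $I/(2R)$. Join the vertices in each group by edges whose weight is the reciprocal of the group size. The Laplacian is $\mathrm{Id}-\Pi$, where $\Pi$ averages over each group.

*Theorem 3:* Use this graph in every mode. Suppose that every row of every $V_n$ has squared norm at most $\mu r/I$, and that $\eta\ge2\|\mathcal D\|_*$. For a constant $C=C(N,r,\mu,\epsilon)$, model (2) recovers $\mathcal D$ w.h.p. if

$$m\ge\max\{C(R^{2N}+R^NI),\ (1+\epsilon)I\log I/\nu\}.$$

*Proof:* Fact 1 gives $\nu\ge\nu_0:=(\mu r)^{1-N}$. Put $\theta=1/(24Nr)$ and $s=\min\{\theta^2I/(2R\mu r),\delta I\}$. For a set $B$ of at most $s$ coordinates, the rows of $V_n$ in $B$ have Frobenius norm at most $\theta$. Also, $\|\Pi z\|\le\theta\|z\|$ for all $z$ supported on $B$.

The lowest $R$ eigenvalues vanish. By Lemma 1 and (3), every minimizer satisfies

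$$\sum_nE_n(U_n)\le E_0+\tfrac12,\qquad E_0:=\sum_n\big(r-\|\Pi V_n\|_F^2\big)\le Nr. \tag{5}$$

Let $W_n=\mathrm{span}\,U_n$. A $b$-dimensional subspace of $W_n$ supported on such a set $B$ contributes at least $b(1-\theta^2)$, so $b\le2Nr+1$. Since $I/s=O(R)$, Theorem 1 and Lemma 3 give a box with $|A_n|\ge I-s$ on which the minimizer equals $\mathcal D$.

Restriction to $A_j$ is injective on each $\mathrm{span}\,V_j$. Hence the $n$th fiber space of $\mathcal D$ on the box is the restriction of $\mathrm{span}\,V_n$, and it lies in the restriction of $W_n$. Let $W_n^0$ consist of the vectors of $W_n$ that vanish on $A_n$. Its orthogonal complement in $W_n$ then contains an orthonormal system

$$Q=V_nY+Z\in\mathbb R^{I\times r},$$

where $Z$ vanishes on $A_n$. Restricting to $A_n$ gives $\|Y\|_2\le(1-\theta^2)^{-1/2}\le1+\theta$. Restricting to its complement gives $\|Z\|_F\le2\sqrt r$. Thus $\|\Pi Q\|_F\le\|\Pi V_n\|_F+3\theta\sqrt r$. Both norms are at most $\sqrt r$, so $\|\Pi Q\|_F^2\le\|\Pi V_n\|_F^2+6\theta r$.

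Summing the contributions of $Q$ and $W_n^0$ over the modes yields

$$\sum_nE_n(U_n)\ge E_0-\tfrac14+(1-\theta^2)\sum_n\dim W_n^0.$$

By (5), every $W_n^0$ is zero, and Lemma 4 applies. ∎

## V. Lower Bounds

### A. Every Term Is Necessary

*Theorem 4:* There is $c=c(N)>0$ with the following property. Let $2\le R\le s\le I/3$ be integers, and put $K=I/s$. There are a graph, used in every mode, and a $K$-smooth rank-one tensor with entries in $[1,2]$, for which the following hold w.h.p.

1) If $m\le(1-\epsilon)I\log I$, then (2) fails for every $\eta\ge0$.
2) If
$$m\le\min\{cM(R,K),\ I^2/(RK\log I)\}, \tag{6}$$
then (2) fails for every $\eta\ge1$. This includes all weights allowed in Theorem 2.
3) If (6) holds and $m\le cI^{2-1/(N-1)}$, then (2) fails for every $\eta\ge0$.

The example uses the real Reed–Solomon code [14]

$$F=\{(f(1),\ldots,f(I)):\deg f<I-s\}.$$

It contains $\mathbf 1$, has dimension $I-s\ge R$, and contains no $s$-sparse vector. Let $\Omega_1$ be the set of samples with first index $1$. For $n\ge2$, let $S_n$ be the set of their $n$th indices.

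*Lemma 5:* If (6) holds and $k\ge\frac12\log I$, then w.h.p. there is a tensor $\mathcal Y$ of n-rank at most $R-1$, with all fibers in $F$, that equals $1$ on $\Omega_1$ and $0$ on $\Omega\setminus\Omega_1$.

Lemma 5 is proved in Appendix B.

*Proof of Theorem 4:* Let $P$ be the orthogonal projector onto $F^\perp$. Let $\gamma_0\in(0,1]$ be the minimum of $\|Pz\|^2$ over unit $s$-sparse vectors $z$. For each $\Omega$ admitting a tensor as in Lemma 5, fix one such $\mathcal Y_\Omega$. Set

$$u=\mathbf 1+a\mathbf e_1,\qquad\mathcal D=u\circ\mathbf 1\circ\cdots\circ\mathbf 1,\qquad L=w(\mathrm{Id}-\mathbf 1\mathbf 1^T/I)+P.$$

Here $w$ is defined by $(w+1)\sin^2\alpha=\gamma_0/2$, where $\alpha$ is the angle between $u$ and $\mathbf 1$. There are finitely many sets $\Omega$, so we can choose $a\in(0,1]$ small enough that $w\ge I$ and

$$a\|\mathcal Y_\Omega\|_*<\gamma_0^2/16\quad\text{for all such }\Omega. \tag{7}$$

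Then $L\mathbf 1=0$ and the off-diagonal entries of $L$ are nonpositive, so $L$ is a Laplacian. Its lowest $R$ eigenvalues sum to $(R-1)w$, and

$$E_n(U)=w\big(1-\|U^T\mathbf 1\|^2/I\big)+\|PU\|_F^2. \tag{8}$$

By completing frames with vectors from $F$, we obtain three facts from (8).

- A frame within $F$ whose span contains $\mathbf 1$ has excess zero.
- Any vector lies, together with $\mathbf 1$, in the span of a frame of excess at most $1$.
- A vector at angle $\phi$ from $\mathbf 1$ lies in the span of a frame of excess at most $(w+1)\sin^2\phi$.

*Smoothness:* These facts and (8) give $\gamma_0\le\gamma(s)\le1$ and $E(\mathcal D)\le\gamma_0/2$. So $\mathcal D$ is $K$-smooth with $\Delta\le1$, and $\|\mathcal D\|_*/\Delta\ge1$.

We also claim that

$$E(\mathcal D)\ge\gamma_0^2/16. \tag{9}$$

Write $u/\|u\|=\cos\alpha\,\mathbf 1/\sqrt I+\sin\alpha\,y$, where $y$ is the unit vector along $\mathbf e_1-\mathbf 1/I$. Then $\|Py\|\ge\|P\mathbf e_1\|\ge\sqrt{\gamma_0}$. Let the span of $U$ contain $u$, and let $\tau$ be its distance from $y$. Its distance from $\mathbf 1/\sqrt I$ is $\tau\tan\alpha$, so the first term of (8) is at least $\gamma_0\tau^2/4$. Also, $\|PU\|_F\ge\sqrt{\gamma_0}-\tau$. Distinguishing whether $\tau\ge\sqrt{\gamma_0}/2$ proves (9).

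*Case 1):* W.h.p. some mode-2 slice $j$ has no sample. Replace the second factor of $\mathcal D$ by $\mathbf 1-t\mathbf e_j$. The result is a completion with trace norm $\|\mathcal D\|_*\sqrt{1-(2t-t^2)/I}$ and excess at most $E(\mathcal D)+O(t^2)$. For any $\eta$, its objective is below $f^*$ when $t>0$ is small.

By this case with $\epsilon=1/2$, we may assume $k\ge\frac12\log I$ in the other two.

*Case 2):* By Lemma 5, w.h.p. $\mathcal X=\mathbf 1^{\circ N}+a\mathcal Y_\Omega$ is a completion of n-rank at most $R$ that has frames of excess zero. For $\eta\ge1$, (7) and (9) bound its objective by

$$\|\mathcal X\|_*<\|\mathcal D\|_*+\gamma_0^2/16\le f^*.$$

*Case 3):* Only $\eta<1$ remains. Consider the completion

$$\mathcal X'=(\mathbf 1-\mathbf e_1)\circ\mathbf 1^{\circ(N-1)}+(1+a)\,\mathbf e_1\circ\mathbf 1_{S_2}\circ\cdots\circ\mathbf 1_{S_N}. \tag{10}$$

It has frames of total excess at most $N$. W.h.p. $|\Omega_1|\le2k$, and by assumption $k\le cI^{(N-2)/(N-1)}$. For small $c$,

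$$\|\mathcal X'\|_*\le\sqrt{I-1}\,I^{(N-1)/2}+2(2k)^{(N-1)/2}\le I^{N/2}-\tfrac14I^{N/2-1}.$$

Since $N\ge3$, the objective of $\mathcal X'$ is below $I^{N/2}\le f^*$ for large $I$. ∎

*Remark 3:* Take $a=0$ and $\eta=0$ in Case 1) and in (10). For every $R\ge2$, plain CTNM then fails w.h.p. on the all-ones tensor when $m\le cI^{2-1/(N-1)}$. Hence the exact recovery count in [1, Remark 2] does not carry over to sampled entries. For bounded $R$ and large $\eta$, the graph of Example 1 or Theorem 3 lowers the requirement to $(1+o(1))I\log I$.

### B. An Unweighted Example

The example in Theorem 4 has finely tuned weights, and its margin and the number $a$ can be extremely small. The term $K^{N-1}I$ persists without these features.

*Theorem 5:* There is $c=c(N)>0$ with the following property for large $I$. Let $R\ge2$ and $s\ge1$ be integers with $K=I/s\ge4R$. There is an unweighted graph for which $\mathcal D=(\mathbf 1+\mathbf e_1/2)\circ\mathbf 1^{\circ(N-1)}$ is $K$-smooth with margin at least $1/4$. If $m\le c\min\{K^{N-1}I,I^2/K\}$, then with probability at least $9/10$, model (2) fails for all sufficiently large $\eta$.

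*Proof:* Take $R-1$ disjoint stars with $2s$ vertices each, and a clique on the remaining $I_0\ge I/2$ vertices, including vertex $1$. The Laplacian has an $R$-dimensional kernel, and its other eigenvalues are at least $1$. A unit $s$-sparse vector has squared projection at most $1/2$ on the kernel, so $\gamma(s)\ge1/2$. Moreover,

$$E(\mathcal D)=\frac{I_0-1}{4I+5}\in\left[\frac1{10},\frac14\right].$$

Let $A$ be the vertex set of one star. Let $B$ consist of the $i\in A$ for which $\{i\}\times\prod_{n\ge2}(A\cup S_n)$ contains a sample. We have $\mathbb E|\Omega_1|\le cs$, and the center of $A$ lies in a given $S_n$ with probability at most $c$. Given $\Omega_1$ with $|\Omega_1|\le s$, each $i\in A$ lies in $B$ with probability at most $p(3s)^{N-1}\le3^{N-1}c$. By Markov's inequality, for small $c$ and with probability at least $9/10$, the sets $B,S_2,\ldots,S_N$ avoid the center and have size at most $s/(100N)$.

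For $t>0$, put $z_1=\mathbf 1_{A\setminus B}+t\mathbf e_1$, and $z_n=\mathbf 1_{A\setminus S_n}+t\mathbf 1_{S_n}$ for $n\ge2$. Then

$$\mathcal X=\mathbf 1^{\circ N}+\tfrac12t^{-N}z_1\circ\cdots\circ z_N$$

is a completion. Form its $n$th frame from $\mathbf 1$, $z_n$, and $R-2$ kernel vectors orthogonal to both.

As $t\to0$, the vector $z_n$ tends to the indicator of a star with $h\le s/(100N)$ leaves removed. Its Laplacian form is $h$, and its component orthogonal to $\mathbf 1$ has squared norm at least $s$. The total excess therefore tends to at most $1/100<E(\mathcal D)$. Fix a small $t$ and let $\eta$ grow. ∎

## VI. Conclusion and Future Work

We showed that a Laplacian penalty on orthonormal factors excludes the wrong completions created by an overestimated rank. For $K$-smooth tensors with slice density bounded below, the worst-case sample complexity of noiseless RCTNM is $\Theta(M(R,K)+I\log I)$ in the ranges of Theorem 4. For bounded $R$ and $K$, the model attains the identifiability threshold.

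These results concern global minimizers. They do not show that the iteration of [1] finds one, and computational barriers for tensor completion are expected in general [17]. It remains open to find the threshold when $M(R,K)$ exceeds $I^2/(RK\log I)$, and to quantify stability under noise.

## Appendix A: Proof of Lemma 4

Write $\mathcal D_{(n)}=V_nB_n$, and let $c_j\in\mathbb R^r$ denote the columns of $B_n$. They correspond to the positions within a mode-$n$ slice. At least a fraction $\nu$ of them lie outside any proper subspace. Choose $\beta\in(0,\nu_0)$ with $\beta\log(e/\beta)\le\epsilon\nu_0/4$. We show that two events hold w.h.p.

*Event 1: For every slice and every $x\ne0$, at least $\beta k$ samples $j$ of that slice satisfy $x^Tc_j\ne0$.*

If this fails in a slice, then some $h\le r-1$ sampled columns have fewer than $\beta k$ sampled columns outside their span. A fixed set of $h$ columns is sampled with probability $p^h$. Independently, the number of samples outside its span is binomial with mean at least $\nu k$. By the Chernoff bound, for large $I$ the slice fails with probability at most

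$$rk^{r-1}e^{-\nu k}(e/\beta)^{\beta k}\le re^{-(1-3\epsilon/8)\nu k}\le rI^{-1-\epsilon/4}.$$

A union bound over the $NI$ slices proves the claim.

*Event 2: For every set of $b$ slices with $1\le b\le N\delta I$, fewer than $\beta kb/N$ samples lie in two or more of them.*

The number of such samples is binomial with mean at most $kb^2/I$. Put $\xi=b/I$. For small $\delta$, the failure probability at size $b$ is at most

$$(eN/\xi)^b(eN\xi/\beta)^{\beta kb/N}\le\xi^{\,b(\beta k/(2N)-2)}.$$

Since $\xi\le1/2$ and $k\to\infty$, the sum over $b$ tends to zero.

Now let $\mathcal X$ satisfy the hypotheses. By injectivity, there is a linear map $J_n:\mathbb R^{A_n}\to\mathbb R^I$ that preserves the coordinates in $A_n$ and reconstructs each vector of the $n$th fiber space of $\mathcal X$ from its restriction. Applying these maps to the common restriction of $\mathcal X$ and $\mathcal D$ gives

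$$\mathcal X=[\![\mathcal C;V_1',\ldots,V_N']\!],\qquad V_n'=J_n(V_n|_{A_n}).$$

Call slice $i$ of mode $n$ *altered* if row $i$ of $V_n'-V_n$ is nonzero. There are at most $N\delta I$ altered slices. Suppose that there is at least one. Each sample lies in $N$ slices, so by Event 2 some altered slice shares fewer than $\beta k$ samples with the other altered slices. Let $x\ne0$ be its row difference. Event 1 gives a sample $j$ in this slice, and in no other altered slice, with $x^Tc_j\ne0$. But $x^Tc_j$ is the value of $\mathcal X-\mathcal D$ at that sample, a contradiction. ∎

## Appendix B: Proof of Lemma 5

Put $\rho=R-1$. By (6), $k\le s/(R\log I)$, so $s\to\infty$. W.h.p. $|\Omega_1|\le2k\le s$, which we assume.

*Step 1 (private indices):* W.h.p. each sample in $\Omega_1$ has an index, in some mode $n\ge2$, that no other sample in $\Omega_1$ shares.

A sample without such an index determines a partition of the modes $2,\ldots,N$ into blocks, together with distinct other samples that agree with it on the respective blocks. For a fixed partition, the expected number of such configurations is at most $k(k/I)^{N-1}$, since $k\ge1$. As $RK\le I$, (6) gives $k\le cK^{N-1}(2R^{N-1}+\log I)$. Hence

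$$k(k/I)^{N-1}\le\frac{c(2R^{N-1}+\log I)}{(R\log I)^{N-1}}=o(1).$$

*Step 2 (a vanishing polynomial):* For $n\ge2$, extend $S_n$ uniformly at random to a set $T_n$ of size $3s$. These sets are independent of $\Omega\setminus\Omega_1$. Using only these sets and $\Omega\setminus\Omega_1$, we find a set $T_1\ni1$ of size $3s$ and a nonzero polynomial $H$ with the following properties.

- It vanishes on all samples in $\prod_nT_n$ outside $\Omega_1$.
- It has degree less than $s$ in $x_1$, and less than $\rho$ in each other variable.
- Its values form a tensor of n-rank at most $\rho$.

By (6), one of the next two cases occurs.

First, suppose that $m\le4cK^N(R^N+Rs)$. Take $T_1=\{1,\ldots,3s\}$ and $d=\max\{\rho^N,\rho s\}$. The number of samples in the box outside $\Omega_1$ is binomial with mean at most $3^Nm/K^N$. For small $c$, this is at most $d/2$, so w.h.p. there are fewer than $d$ such samples.

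Polynomials of degree less than $\rho$ in every variable form a space of dimension $\rho^N$. Polynomials in $x_1,x_2$ alone, of respective degrees less than $s$ and $\rho$, form a space of dimension $\rho s$. Both kinds have n-rank at most $\rho$. The larger space contains the required $H$, by the dimension count familiar from list decoding [15].

Second, suppose that $K\ge36$ and $m\le2cK^{N-1}I\log K$. For small $c$, each mode-1 slice $i\ne1$ independently has no sample in $\prod_{n\ge2}T_n$ with probability at least

$$\exp\big(-2p(3s)^{N-1}\big)\ge K^{-1/2}.$$

The expected number of such slices is at least $5s$. W.h.p. we can form $T_1$ from $1$ and $3s-1$ of them, and take $H=1$.

*Step 3 (nonvanishing on $\Omega_1$):* Divide $H$ by the highest power of $x_1-1$ that divides it. The three properties are preserved, and now $H(1,\cdot)\not\equiv0$. A nonzero polynomial of total degree $q$ vanishes on at most a fraction $q/(3s)$ of a grid of side $3s$ [16].

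Condition on $T_2,\ldots,T_N$, on $|\Omega_1|$, and on $\Omega\setminus\Omega_1$. This fixes $H$. The conditional law of $\Omega_1$ is invariant under permutations within each $T_n$, $n\ge2$. All points of $\{1\}\times\prod_{n\ge2}T_n$ are therefore equally likely to be sampled. The expected number of zeros of $H$ in $\Omega_1$ is at most $2k(N-1)\rho/(3s)=o(1)$.

*Step 4 (normalization):* Let $g_n(x)=\prod_{j\notin T_n}(x-j)$, and put

$$\mathcal Y(x_1,\ldots,x_N)=H(x_1,\ldots,x_N)\prod_{n=1}^Ng_n(x_n)\prod_{n=2}^Nf_n(x_n).$$

The polynomials $f_n$ have degree less than $s$ and are interpolated on $S_n$ as follows. For each sample in $\Omega_1$, choose one private index, and assign to it the reciprocal of $H\prod_ng_n$ at that sample. Assign the value $1$ to all remaining indices in the sets $S_n$.

Then $\mathcal Y=1$ on $\Omega_1$. At every other sample, either $H$ or some $g_n$ vanishes. The degree of $\mathcal Y$ in each variable is at most $(s-1)+(I-3s)+(s-1)<I-s$, so its fibers lie in $F$. Rescaling slices does not increase the n-rank, which is therefore at most $\rho$. ∎
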